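# Solvability on Every Horizon Is Undecidable for the Equilibrium Riccati Equation of Stackelberg Stochastic LQ Games with a Fully Actuated Follower

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lü, Ma and Wang characterized the linear closed-loop equilibria of a Stackelberg stochastic linear-quadratic (LQ) game by an equilibrium Riccati equation (ERE). For constant coefficients and the usual sign conditions on the weights, their results give solvability on every finite horizon if the follower controls every direction of the drift and does not control the diffusion. We show that this condition cannot be improved to a checkable necessary and sufficient one.

In some fixed, large state dimension, it is undecidable whether the ERE is solvable on every finite horizon. This holds for constant rational data, positive definite weights, one Brownian motion and a fully actuated follower, with each player entering the diffusion through a single scalar coefficient. In this class the globally solvable games are not recursively enumerable, and the finite lifespans have no computable bound.

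The proof uses a second result, which holds inside the class of Lü, Ma and Wang. Every flow of a trigonometric polynomial vector field on a torus is the restriction of a constant-coefficient ERE with positive definite weights to an invariant torus.

## 1 Introduction

Let $W$ be a one-dimensional standard Brownian motion, and let $\mathbb E_t$ denote conditional expectation given its history up to time $t$. A leader with control $u$ and a follower with control $v$ act on the $\mathbb R^n$-valued state

$$dX=(AX+B_1u+B_2v)\,ds+(CX+D_1u+D_2v)\,dW(s),\quad s\in[t,T],\qquad X(t)=\xi. \tag{1.1}$$

Their costs are

$$\begin{aligned}
\mathcal J_1&=\tfrac12\mathbb E_t\Big[\int_t^T\big(\langle Q_1X,X\rangle+\langle R_1u,u\rangle\big)ds+\langle G_1X(T),X(T)\rangle\Big],\\
\mathcal J_2&=\tfrac12\mathbb E_t\Big[\int_t^T\big(\langle Q_2X,X\rangle+\langle R_2v,v\rangle\big)ds+\langle G_2X(T),X(T)\rangle\Big].
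\end{aligned}\tag{1.2}$$

Throughout the paper, all coefficient matrices are constant, and the weights are symmetric with $Q_i\ge0$, $G_i\ge0$ and $R_i>0$.

We use the solution concept of Lü, Ma and Wang [1, Definition 3.1]. The leader announces a bounded linear feedback $u=\Theta_1(s)X$, and the follower responds optimally. The gain $\Theta_1$ is a *closed-loop equilibrium strategy* if, from any initial pair $(t,\xi)$, no bounded change of the gain on $[t,t+h]$ lowers the leader's cost to first order in $h$. All equilibria below are linear in this sense.

### 1.1 Solvability on every horizon

It is shown in [1] that such an equilibrium exists on $[0,T]$ exactly when the ERE, recalled in (2.1), is solvable there. We call a game *globally solvable* if this holds for every finite $T$.

Three sufficient conditions are given in [1, Theorem 4.2]. Two of them concern a scalar state. For constant coefficients, the third is

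$$\textbf{Case (iii):}\qquad D_2=0,\qquad \operatorname{Rank}B_2=n.$$

Thus for $n>1$ the follower is not allowed to affect the noise. One would like to remove this restriction and obtain a condition on the data that describes exactly the globally solvable games. We show that no such condition can be checked by an algorithm, even when $B_2=I$ and $D_2$ has one nonzero entry.

### 1.2 Main results and approach

Theorem 3.1 concerns Case (iii). Given a trigonometric polynomial vector field on a torus, we construct a game in that case, with positive definite weights, whose ERE reproduces the flow exactly. Equilibrium gains can therefore be bounded and yet depend on the horizon periodically, quasi-periodically or chaotically.

Theorem 4.1 concerns games that differ from Case (iii) in one entry of $D_2$. Given a recursively enumerable set $\mathcal E\subset\mathbb N$, we construct one such game whose terminal weights depend rationally on a parameter $a$. For $a\in\mathbb N$, it is globally solvable if and only if $a\notin\mathcal E$.

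The argument has four steps.

**Step 1.** We store angles in two-dimensional games that have a circle of stationary equilibria. A very small input is enough to rotate such an angle.

**Step 2.** We multiply the stored signals, copy the products, and feed them back through the matrix $C$. This produces the prescribed flow.

**Step 3.** We choose a flow that searches for integer zeros of a polynomial.

**Step 4.** We add three state variables, whose part of the ERE blows up exactly when the search succeeds.

The main difficulty is Step 2. Positivity of the weights forces signals to lose strength as they are passed on. Full actuation puts the term $P_2^2$ into every block, where it must be balanced exactly. Finally, with one Brownian motion the coupling $P\mapsto C^\top PC$ cannot increase rank, so it cannot copy a signal by itself. We copy signals with linear filters, and this raises the degree of the trigonometric polynomials involved. The loop closes because the number of copies grows exponentially with the number of filters, whereas the number required grows polynomially.

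Section 2 recalls the ERE and collects elementary tools. Sections 3 and 4 state the results, and Section 5 proves them.

### 1.3 Literature review

The closest work is [1], which improved the short-horizon results of Başar and Olsder [2] and of Huang and Shi [3]. When $C=D_1=D_2=0$, the ERE is the Riccati system of a feedback Nash game. Sufficient conditions for its global solvability appear in [4, 5], and its long-horizon behavior is studied in [6]. For discrete-time games, cycles and nonconvergence of the Riccati recursion were observed numerically in [7, 8].

Blow-up is undecidable for general polynomial differential equations, as shown by Graça, Buescu and Campagnolo [9]. That theorem does not settle the question for the ERE, whose nonlinearity and signs are prescribed.

The plan of embedding arbitrary dynamics into a fixed class of equations comes from Tao [10] and Torres de Lizaur [11], who treated the Euler equations. We use the same vector fields on tori as [11]. Cardona, Miranda and Peralta-Salas [12] deduced that reachability is undecidable for the Euler equations, and we adapt their compactification. The idea of letting an embedded computation cause blow-up is Tao's; see the account in [12]. Universality results for learning dynamics in matrix games appear in [13]. Step 3 is a version of Richardson's construction [14], with $\pi$ removed in the spirit of Laczkovich [15]. The contribution here is the exact realization of these mechanisms by an ERE with positive definite weights and a fully actuated follower.

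## 2 Preliminary

### 2.1 The equilibrium Riccati equation

We use the time to go $\tau=T-t$ and write $'=d/d\tau$. The ERE of [1] is

$$P_i'=\mathbf A^\top P_i+P_i\mathbf A+\mathbf C^\top P_i\mathbf C+Q_i+\Theta_i^\top R_i\Theta_i,\qquad P_i(0)=G_i,\quad i=1,2. \tag{2.1}$$

Here $\mathbf A=A+B_1\Theta_1+B_2\Theta_2$, $\mathbf C=C+D_1\Theta_1+D_2\Theta_2$, and

$$\begin{aligned}
\mathbf R&=R_2+D_2^\top P_2D_2,\\
\mathbf B&=B_1-B_2\mathbf R^{-1}D_2^\top P_2D_1,\qquad \mathbf D=D_1-D_2\mathbf R^{-1}D_2^\top P_2D_1,\\
\Theta_1&=-(R_1+\mathbf D^\top P_1\mathbf D)^{-1}\big\{\mathbf B^\top P_1+\mathbf D^\top P_1[C-D_2\mathbf R^{-1}(B_2^\top P_2+D_2^\top P_2C)]\big\},\\
\Theta_2&=-\mathbf R^{-1}[B_2^\top P_2+D_2^\top P_2(C+D_1\Theta_1)].
\end{aligned}\tag{2.2}$$

This is an autonomous differential equation, smooth wherever the two inverted matrices are positive definite. Let $[0,T^*)$ be its maximal interval of existence. We call $T^*$ the *lifespan*. Along a solution, each equation in (2.1) is a Lyapunov equation with nonnegative data, so $P_i\ge0$. Consequently, $T^*$ can be finite only if the solution becomes unbounded.

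**Proposition 2.1** ([1, Theorems 3.1, 4.1 and 4.2]). *A closed-loop equilibrium strategy exists on $[0,T]$ if and only if $T<T^*$. The two gains at time $t$ are then given by (2.2) at $\tau=T-t$. In Case (iii), $T^*=\infty$.*

We shall often work under the conditions

$$B_2=I,\qquad R_1=I,\qquad R_2=I,\qquad D_1=0,\qquad D_2=0. \tag{2.3}$$

Then $\Theta_1=-B_1^\top P_1$ and $\Theta_2=-P_2$. With $S=B_1B_1^\top$, the ERE becomes

$$\begin{aligned}
P_1'&=A^\top P_1+P_1A+C^\top P_1C+Q_1-P_1SP_1-P_1P_2-P_2P_1,\\
P_2'&=A^\top P_2+P_2A+C^\top P_2C+Q_2-P_2^2-P_2SP_1-P_1SP_2.
\end{aligned}\tag{2.4}$$

### 2.2 Preliminary results

A set is *recursively enumerable* if an algorithm lists its elements. There is a recursively enumerable subset of $\mathbb N$ whose complement is not recursively enumerable.

**Lemma 2.1** (Davis, Putnam, Robinson and Matiyasevich; see [16]). *For every recursively enumerable $\mathcal E\subset\mathbb N$ there is a polynomial $p(a,z_1,\dots,z_k)$ with integer coefficients such that, for $a\in\mathbb N$, we have $a\in\mathcal E$ if and only if $p(a,\cdot)$ has a zero in $\mathbb Z^k$.*

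Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. A trigonometric polynomial on $\mathbb T^d$ has *degree at most $K$* if its frequencies $k$ satisfy $|k|_\infty\le K$. It is *rational* if the coefficients of all $\cos(k\cdot\theta)$ and $\sin(k\cdot\theta)$ are rational. Define a set of *phases* and a diagonal matrix by

$$\Phi_K=\Big\{k\cdot\theta+\frac{j\pi}2:\ k\in\mathbb Z^d,\ |k|_\infty\le K,\ j\in\mathbb Z/4\mathbb Z\Big\},\qquad Z_{K,N}=\bigoplus_{\varphi\in\Phi_K}(\cos\varphi)I_N.$$

**Lemma 2.2.** *Let $F$ be a trigonometric polynomial of degree at most $K$ with values in the symmetric $N\times N$ matrices. There is a constant matrix $U[F]$ such that*
$$U[F]^\top Z_{K,N}\,U[F]=F.$$
*It depends affinely on $F$ and is rational if $F$ is.*

*Proof.* Let $F_\varphi$ be the mean of $F\cos\varphi$ over $\mathbb T^d$. Fourier expansion gives $F=\frac12\sum_{\varphi\in\Phi_K}F_\varphi\cos\varphi$. Form $U[F]$ by stacking the blocks $I+\frac14F_\varphi$. Replacing $\varphi$ by $\varphi+\pi$ changes the signs of both $F_\varphi$ and $\cos\varphi$. Hence the terms of even order in $F_\varphi$ cancel in $\sum_\varphi(I+\frac14F_\varphi)^2\cos\varphi$, and this sum equals $F$. ∎

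**Lemma 2.3.** *Let $g$ be a real trigonometric polynomial of degree at most $2J$, and let $m=2(4J+1)^d$. There is an $\mathbb R^m$-valued trigonometric polynomial $r$ of degree at most $J$ such that $g+|r|^2$ is a positive constant. It depends affinely on $g$ and is rational if $g$ is.*

*Proof.* Write $g=\sum_{|k|_\infty\le2J}\hat g_ke^{ik\cdot\theta}$. For each $k$, fix a decomposition $k=k'-k''$ into integer vectors with $|k'|_\infty,|k''|_\infty\le J$. Put
$$\zeta_k=e^{ik''\cdot\theta}-\tfrac12\hat g_ke^{ik'\cdot\theta}.$$
Then $|\zeta_k|^2=1+\frac14|\hat g_k|^2-\operatorname{Re}(\hat g_ke^{ik\cdot\theta})$. Let $r$ consist of the real and imaginary parts of all the $\zeta_k$, and sum over $k$. ∎

## 3 Dynamics of the ERE in Case (iii)

The estimates of [1] exclude blow-up in Case (iii). They nevertheless leave room for very general long-horizon behavior.

**Theorem 3.1.** *Let $f:\mathbb T^d\to\mathbb R^d$ be a trigonometric polynomial vector field. There are constant coefficients satisfying (2.3), with $Q_1,Q_2>0$, and positive definite matrix-valued trigonometric polynomials $\Pi_1,\Pi_2$, with the following properties.*

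*(i) For every solution of $\theta'=f(\theta)$, the ERE with $G_i=\Pi_i(\theta(0))$ has the solution*
$$P_i(\tau)=\Pi_i(\theta(\tau)),\qquad\tau\ge0.$$

*(ii) Each of the gain maps $-B_1^\top\Pi_1$ and $-\Pi_2$ is a smooth embedding of $\mathbb T^d$.*

*If $f$ is rational, the coefficients and $\Pi_1,\Pi_2$ can be chosen rational.*

**Remark 3.1.** Nonzero constant fields give periodic or quasi-periodic gains, which have no limit as $T\to\infty$. The chaotic Arnold–Beltrami–Childress fields on $\mathbb T^3$ (see [11, Theorem 1.6 and Section 5]) give an ERE with positive topological entropy on a compact invariant set. We do not claim that these invariant tori attract nearby solutions.

**Remark 3.2.** The phenomenon comes from the interaction of the players. If $B_1=0$ and $Q_2>0$, the second equation of (2.4) is the Riccati equation of a stabilizable control problem, and its solution converges. With two active players in the plane, the follower may do most of the stabilizing along one axis while the leader does most of it along the other. Every rotation of this division of effort is again a stationary equilibrium. The angle of rotation is the memory used in the proof.

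## 4 Undecidability of global solvability

Let $\mathcal G_n$ be the class of games in state dimension $n$, with constant rational data, such that

- $B_2=I_n$, $R_1=I$ and $R_2=I_n$;
- $Q_1,Q_2,G_1,G_2$ are positive definite;
- each of $D_1$ and $D_2$ has exactly one nonzero entry.

If the nonzero entry of $D_2$ is replaced by zero, every such game falls under Case (iii) and is globally solvable.

**Theorem 4.1.** *Let $\mathcal E\subset\mathbb N$ be recursively enumerable, and let $\varepsilon>0$ be rational. There are a dimension $n$ and a family of games in $\mathcal G_n$, indexed by $a\in\mathbb N$, with the following properties.*

*(i) The nonzero entries of $D_1$ and $D_2$ equal $\varepsilon$. Only the terminal weights $G_i(a)$ depend on $a$, and their entries are rational functions of $a$ over $\mathbb Q$ without real poles.*

*(ii) If $a\notin\mathcal E$, then $T^*(a)=\infty$, and the solution of the ERE is bounded on $[0,\infty)$ by a constant independent of $a$.*

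*(iii) If $a\in\mathcal E$, then $T^*(a)<\infty$. Hence there is no linear closed-loop equilibrium strategy on any horizon $T\ge T^*(a)$.*

**Corollary 4.1.** *There is a dimension $n$ for which the following hold.*

*(i) The globally solvable games in $\mathcal G_n$ do not form a recursively enumerable set. In particular, global solvability is undecidable in $\mathcal G_n$.*

*(ii) No computable function $\mathcal G_n\to\mathbb N$ bounds $T^*$ from above for all games in $\mathcal G_n$ with $T^*<\infty$.*

*(iii) For one fixed choice of the other data of a game in $\mathcal G_n$, the real positive definite pairs $(G_1,G_2)$ that give a globally solvable game do not form a semialgebraic set.*

**Remark 4.1.** Part (i) limits every extension of [1, Theorem 4.2]. Suppose that a sufficient condition for global solvability can be confirmed by a finite computation whenever it holds. Rank conditions, feasibility of matrix inequalities and the existence of a polynomial Lyapunov function with rational coefficients are examples. Any such condition misses infinitely many globally solvable games in $\mathcal G_n$. Part (ii) shows that solving the ERE up to a horizon computed from the data is not a valid test either.

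**Remark 4.2.** These results concern solvability on all horizons, and make no claim of undecidability for one prescribed horizon. They do not address nonlinear equilibria, or the class with $D_2=0$ and $\operatorname{Rank}B_2<n$. The dimension produced by the proof is very large. Some of the weights in Theorem 4.1 grow as $\varepsilon\to0$.

## 5 Proof of the main results

### 5.1 Proof of Theorem 3.1

We first embed a slowed-down flow. We also reserve a direction $c$ from which the flow can be observed without being disturbed.

**Proposition 5.1.** *Let $f$ be a trigonometric polynomial vector field on $\mathbb T^d$. There are a dimension $n$, a vector $c\in\mathbb Q^n$ with $|c|\le1$, a rational $\mu\in(0,\frac14]$ and a number $\eta_0\in(0,1]$ with the following property.*

*For every $\eta\in(0,\eta_0]$ there are constant $n\times n$ matrices $A,B_1,C$ and $Q_1,Q_2>0$, and matrix trigonometric polynomials $\Pi_1,\Pi_2>0$, such that:*

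*(a) $P_i=\Pi_i(\theta(\cdot))$ solves (2.4) whenever $\theta'=\eta f(\theta)$;*

*(b) $B_1^\top\Pi_1$ and $\Pi_2$ are embeddings of $\mathbb T^d$;*

*(c) $c^\top\Pi_iC=0$ for $i=1,2$, and*
$$c^\top\Pi_1c=|c|^2+\mu\cos\theta_1,\qquad c^\top\Pi_2c=|c|^2.$$

*If $f$ and $\sqrt\eta$ are rational, so are all these matrices and trigonometric polynomials.*

*Proof.* For $\eta\in(0,1]$, define the operators
$$\mathcal D=\eta f\cdot\nabla_\theta,\qquad\Lambda=\mathcal D+2,$$
acting entrywise on matrices. Let $\delta\ge1$ be an integer bounding the degree of $f$. Each of these operators raises degrees by at most $\delta$. The construction takes six steps.

**Step 1. Reduction to a ring of blocks.**

A *cell* consists of constant square matrices $A,B$ and symmetric matrix trigonometric polynomials $\Pi_1,\Pi_2$, all of the same size. With $S=BB^\top$, its *residuals* are

$$\begin{aligned}
\Xi_1&=\mathcal D\Pi_1-A^\top\Pi_1-\Pi_1A+\Pi_1S\Pi_1+\Pi_1\Pi_2+\Pi_2\Pi_1,\\
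\Xi_2&=\mathcal D\Pi_2-A^\top\Pi_2-\Pi_2A+\Pi_2^2+\Pi_2S\Pi_1+\Pi_1S\Pi_2.
\end{aligned}\tag{5.1}$$

With $B_1=B$, property (a) follows from the identities $\Xi_i=C^\top\Pi_iC+Q_i$.

We shall construct cells numbered $0,\dots,L$, with indices taken modulo $L+1$. We shall also construct constant rectangular matrices $C^{(j)}$, called *links*, such that

$$Q_i^{(j)}:=\Xi_i^{(j)}-(C^{(j)})^\top\Pi_i^{(j-1)}C^{(j)}\quad\text{is constant and positive definite.} \tag{5.2}$$

Given these, let $A,B_1,\Pi_i,Q_i$ be the direct sums over all cells. Let $C$ have the block $C^{(j)}$ in position $(j-1,j)$ and zeros elsewhere. Each block row of $C$ contains only one link. Thus $C^\top\Pi_iC$ is block diagonal, and (5.2) gives (a).

We fix the sizes first. For an integer $\ell\ge1$, put

$$\begin{gathered}
J=(8\ell+3)\delta,\qquad K=J+2\delta,\qquad m=2(4J+1)^d,\\
n_1=(m+1)|\Phi_K|,\qquad n_0=4n_1|\Phi_J|.
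\end{gathered}$$

Since $|\Phi_K|=4(2K+1)^d$, the number $n_0$ is a polynomial in $\ell$. Fix $\ell$ so large that

$$2^\ell>n_0, \tag{5.3}$$

and let $L=4\ell+1$. A further parameter $\rho\in(0,1]$ will be fixed in Step 6.

**Step 2. Cell $0$ stores the phases.**

For $\varphi=k\cdot\theta+j\pi/2\in\Phi_J$, let
$$\Gamma=\Gamma_\varphi=\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{pmatrix}.$$
Then
$$\Gamma^2=I,\qquad \Gamma\,\mathcal D\Gamma+(\mathcal D\Gamma)\Gamma=0,\qquad(\mathcal D\Gamma)^2=\eta^2(k\cdot f)^2I.$$

For $\kappa\in\{1,4\}$, consider the $2\times2$ block

$$A=I,\qquad B=\kappa^{-1/2}I,\qquad\Pi_1=\kappa\big(I-\tfrac14\Lambda\Gamma\big),\qquad\Pi_2=I+\tfrac12\Gamma. \tag{5.4}$$

Write $\widetilde\Pi=\Pi_1/\kappa=I-\frac12\Gamma-\frac14\mathcal D\Gamma$. The identities above give
$$\begin{aligned}
\widetilde\Pi\Pi_2+\Pi_2\widetilde\Pi&=\tfrac32I-\tfrac12\mathcal D\Gamma,\\
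\Pi_2^2-2\Pi_2&=-\tfrac34I,\\
\widetilde\Pi^2-2\widetilde\Pi&=-\tfrac34I+\tfrac1{16}\eta^2(k\cdot f)^2I.
\end{aligned}$$
Substitution into (5.1) yields
$$\Xi_1=\kappa\Big(\tfrac34I-\mathcal D\Gamma-\tfrac14\mathcal D^2\Gamma+\tfrac1{16}\eta^2(k\cdot f)^2I\Big),\qquad\Xi_2=\tfrac34I.$$

Cell $0$ is the direct sum of $n_1$ copies of (5.4) for each pair $(\kappa,\varphi)$. It has size $n_0$, and

$$\Xi_1^{(0)}=\tfrac34\mathcal K+\eta F,\qquad\Xi_2^{(0)}=\tfrac34I. \tag{5.5}$$

Here $\mathcal K$ is a constant diagonal matrix with entries $1$ and $4$. The symmetric matrix $F$ has degree at most $J+2\delta=K$, and its coefficients are polynomials in $\eta$.

Let $\iota_\kappa$ be the inclusion matrix of the first coordinates of all blocks with parameter $\kappa$. Then

$$\iota_\kappa^\top\Pi_1^{(0)}\iota_\kappa=\kappa\big(I-\tfrac14\Lambda Z_{J,n_1}\big),\qquad
\iota_\kappa^\top\Pi_2^{(0)}\iota_\kappa=I+\tfrac12Z_{J,n_1},\qquad
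\iota_1^\top\Pi_i^{(0)}\iota_4=0. \tag{5.6}$$

**Step 3. Cell $1$ produces higher frequencies.**

For $\varphi\in\Phi_K$, the function $\Lambda^{8\ell+1}\cos\varphi$ has degree at most $K+(8\ell+1)\delta=2J$. Lemma 2.3 gives an $\mathbb R^m$-valued $r_\varphi$ of degree at most $J$ and a constant $\gamma_\varphi>0$ with

$$\Lambda^{8\ell+1}\cos\varphi+|r_\varphi|^2=\gamma_\varphi. \tag{5.7}$$

Define the following matrices of size $n_1$, with direct sums over $\varphi\in\Phi_K$:
$$S=\bigoplus\begin{pmatrix}I_m&0\\0&0\end{pmatrix},\qquad
H=\bigoplus\begin{pmatrix}0&r_\varphi\\r_\varphi^\top&0\end{pmatrix},\qquad
Y=\bigoplus\begin{pmatrix}0&\rho r_\varphi\\ \rho r_\varphi^\top&\rho^2\Lambda^{8\ell}\cos\varphi\end{pmatrix}.$$

Cell $1$ has $A=B=S$, $\Pi_1=I+Y$ and $\Pi_2=I$. We have $SY+YS=\rho H$ and $YSY=\rho^2\bigoplus\operatorname{diag}(0,|r_\varphi|^2)$. Hence (5.1) and (5.7) give

$$\begin{aligned}
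\Xi_1^{(1)}&=2I-S+\Lambda Y+YSY=2I-S+\rho^2\bigoplus\operatorname{diag}(0,\gamma_\varphi)+\rho\Lambda H,\\
\Xi_2^{(1)}&=I+SY+YS=I+\rho H.
\end{aligned}$$

Apply Lemma 2.2 with $Z_{J,n_1}$, and set
$$U_1=U[4H],\qquad U_4=U[-2H],\qquad C^{(1)}=\sqrt\rho\,(\iota_1U_1+\iota_4U_4).$$
By (5.6),
$$\begin{aligned}
(C^{(1)})^\top\Pi_1^{(0)}C^{(1)}&=\rho\big(U_1^\top U_1+4U_4^\top U_4-\Lambda H+2\Lambda H\big),\\
(C^{(1)})^\top\Pi_2^{(0)}C^{(1)}&=\rho\big(U_1^\top U_1+U_4^\top U_4+2H-H\big).
\end{aligned}$$
The terms involving $H$ agree with those in the residuals. Thus both $Q_i^{(1)}$ are constant, and

$$Q_i^{(1)}\ge I-\rho\big(U_1^\top U_1+4U_4^\top U_4\big). \tag{5.8}$$

We say that a cell *carries* a matrix function $\Sigma$ if some coordinate inclusion $\iota$ satisfies $\iota^\top\Pi_1\iota=I+\Sigma$ and $\iota^\top\Pi_2\iota=I$. On the last coordinates of its blocks, cell $1$ carries $\rho^2\Lambda^{8\ell}Z_{K,1}$.

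**Step 4. Cells $2,\dots,L$ make copies.**

A cell with $B=0$, $\Pi_1=I+Y$ and $\Pi_2=I$ has residuals

$$\Xi_1=2I-A-A^\top+(\Lambda Y-A^\top Y-YA),\qquad\Xi_2=I-A-A^\top. \tag{5.9}$$

Suppose that the last cell constructed so far carries $\Lambda^4\Sigma$ through $\iota$, where $\Sigma$ has size $q$. Put

$$Y_1=\begin{pmatrix}\Lambda^3\Sigma&\frac12\Lambda^2\Sigma\\[2pt] \frac12\Lambda^2\Sigma&\frac12\Lambda\Sigma\end{pmatrix},\qquad
Y_2=\begin{pmatrix}\Lambda^2\Sigma&\frac12\Lambda\Sigma&\frac12\Lambda\Sigma\\[2pt] \frac12\Lambda\Sigma&\frac12\Sigma&\frac14\Sigma\\[2pt] \frac12\Lambda\Sigma&\frac14\Sigma&\frac12\Sigma\end{pmatrix}.$$

Let $A_1$, of size $2q$, have $\frac12I_q$ in block $(1,2)$ and zeros elsewhere. Let $A_2$, of size $3q$, have $\frac12I_q$ in block $(1,3)$ and zeros elsewhere. Block multiplication gives

$$\begin{aligned}
\Lambda Y_1-A_1^\top Y_1-Y_1A_1&=\operatorname{diag}(\Lambda^4\Sigma,0),\\
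\Lambda Y_2-A_2^\top Y_2-Y_2A_2&=\operatorname{diag}(Y_1,0).
\end{aligned}\tag{5.10}$$

Append two cells, both with $B=0$ and $\Pi_2=I$:

- The first has $A=A_1$, $\Pi_1=I+\frac14Y_1$ and link $\frac12\iota\,(I_q\ \ 0)$.
- The second has $A=A_2$, $\Pi_1=I+\frac1{16}Y_2$ and link $\frac12(I_{2q}\ \ 0)$.

By (5.9) and (5.10), the nonconstant terms in (5.2) cancel for both cells. In each, $A+A^\top\le\frac12I$ and the link has operator norm $\frac12$. Therefore
$$Q_i^{(j)}\ge\big(1-\tfrac12-\tfrac14\big)I=\tfrac14I.$$

On its last $2q$ coordinates, the second cell carries
$$\tfrac1{64}M\otimes\Sigma,\qquad M=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
Starting from cell $1$, perform this operation $2\ell$ times. Cell $L=4\ell+1$ then carries
$$\mu\,M^{\otimes2\ell}\otimes Z_{K,1},\qquad\text{where }\mu=\rho^2\,64^{-2\ell}\le\tfrac14.$$

**Step 5. Closing the ring.**

Let $V_0$ be the $4\times2$ matrix with columns $\frac16(1,1,1,1)^\top$ and $\frac12(1,-1,-1,1)^\top$. Then
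$$V_0^\top(M\otimes M)V_0=I_2,\qquad V_0^\top V_0=\operatorname{diag}(\tfrac19,1).$$
Let $\iota$ be the inclusion through which cell $L$ carries its signal, and put $V=\iota\,(V_0^{\otimes\ell}\otimes I)$. The matrix $V^\top V$ is diagonal with entries in $(0,1]$, and

$$V^\top\Pi_1^{(L)}V=V^\top V+\mu\,I_{2^\ell}\otimes Z_{K,1},\qquad V^\top\Pi_2^{(L)}V=V^\top V. \tag{5.11}$$

Thus the columns of $V$ are mutually orthogonal for both forms $\Pi_i^{(L)}(\theta)$, and $2^\ell$ columns belong to each phase in $\Phi_K$.

By (5.3), we can select $n_0$ columns for each phase and have at least one left over. Arrange the selected columns into a matrix $\overline V$ with
$$\overline V^\top\Pi_1^{(L)}\overline V=\overline V^\top\overline V+\mu Z_{K,n_0}.$$
Apply Lemma 2.2 with $Z_{K,n_0}$, and set
$$U_0=U[F/\mu],\qquad C^{(0)}=\sqrt\eta\;\overline VU_0.$$
This link supplies exactly the term $\eta F$ in (5.5). Hence both $Q_i^{(0)}$ are constant, and

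$$Q_i^{(0)}\ge\tfrac34I-\eta\,U_0^\top U_0. \tag{5.12}$$

Let $c$ be an unselected column of $V$ belonging to the phase $\theta_1$, extended by zero to the other cells. The only link in block row $L$ of $C$ is $C^{(0)}$, and its range lies in the span of the selected columns. Property (c) now follows from (5.11).

**Step 6. Choice of $\rho$ and $\eta$.**

The Fourier coefficients of $F$, of $r_\varphi$ and of the functions $\Lambda^j\cos\varphi$ used above are polynomials in $\eta$ that do not depend on $\rho$. They are therefore bounded for $\eta\in(0,1]$. The same holds for $U_1$ and $U_4$. Moreover, $\Pi_1^{(j)}=I+O(\rho)$ for $1\le j\le L$, uniformly in $\eta$ and $\theta$.

We can thus fix $\rho$, independently of $\eta$, so that these $\Pi_1^{(j)}$ and the right-hand side of (5.8) are positive definite. We take $\rho$ to be the square of a rational number. This fixes $\mu$. The dimension $n$ and the vector $c$ depend on neither $\rho$ nor $\eta$.

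With $\mu$ fixed, $U_0$ is bounded for $\eta\in(0,1]$. For all sufficiently small $\eta$, the right-hand side of (5.12) and the matrices $\Pi_1,\Pi_2$ in (5.4) are therefore positive definite. This proves (5.2), and with it (a).

The matrix $\Pi_2$ contains the blocks $I+\frac12\Gamma_{\theta_j}$ for $1\le j\le d$, so it is an embedding. The corresponding blocks of $B_1^\top\Pi_1$ with $\kappa=1$ converge in $C^1$ to $I-\frac12\Gamma_{\theta_j}$ as $\eta\to0$. Embeddings of a compact manifold form a $C^1$-open set, so (b) holds for small $\eta$.

Finally, the only square roots used are $\sqrt\kappa$, $\sqrt\rho$ and $\sqrt\eta$. The assertion on rationality follows from Lemmas 2.2 and 2.3. ∎

*Proof of Theorem 3.1.* Apply Proposition 5.1 with $\sqrt\eta$ rational. Replace
$$(A,\ C,\ Q_i,\ \Pi_i)\quad\text{by}\quad(\eta^{-1}A,\ \eta^{-1/2}C,\ \eta^{-2}Q_i,\ \eta^{-1}\Pi_i).$$
Every term on the right of (2.4) is multiplied by $\eta^{-2}$. Since $f\cdot\nabla(\eta^{-1}\Pi_i)=\eta^{-2}\mathcal D\Pi_i$, the rescaled matrices solve (2.4) along $\theta'=f(\theta)$. Positivity, rationality and the embedding property are preserved. ∎

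### 5.2 Proof of Theorem 4.1

We begin with a flow that searches for integer zeros.

**Lemma 5.1.** *Let $\mathcal E$ and $p$ be as in Lemma 2.1. There are a rational trigonometric polynomial vector field $f$ on some $\mathbb T^d$ and points $\theta^a\in\mathbb T^d$ such that all $\cos\theta_j^a$ and $\sin\theta_j^a$ are rational functions of $a$ over $\mathbb Q$ without real poles. For $a\in\mathbb N$, the solution of $d\vartheta/ds=f(\vartheta)$, $\vartheta(0)=\theta^a$, has the following properties.*

*(a) If $a\in\mathcal E$, then $\cos\vartheta_1(s)>\frac78$ for some $s\ge0$.*

*(b) If $s\ge0$ and $\cos\vartheta_1(s)>0$, then $p(a,\cdot)$ has an integer zero $z$ with $|z|_\infty\le s+1$.*

*Proof.* **Step 1. A real test function.**

Let $e\ge1$ be an integer bounding the degree of $p$. For $x=(x_0,\dots,x_k)$, define the integer polynomial
$$h(a,x)=x_0^e\,p(a,x_1/x_0,\dots,x_k/x_0).$$
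Let $\Omega(a,x)=b(1+a^2+|x|^2)^b$, where the integer $b\ge4$ is so large that $\Omega(a,x)\ge2|\nabla_xh(a,y)|$ whenever $|y-x|\le1$. Set
$$E(a,x)=(x_0-3)^2+h(a,x)^2+\Omega(a,x)^2\sum_{j=0}^k\sin^2x_j.$$

If $z$ is an integer zero of $p(a,\cdot)$, then

$$E\big(a,\pi(1,z)\big)=(\pi-3)^2<\tfrac14. \tag{5.13}$$

Conversely, suppose that $E(a,x)<1$, and let $\pi z_j$ be a multiple of $\pi$ nearest to $x_j$. Since $|x_j-\pi z_j|\le\frac\pi2|\sin x_j|$, we have
$$|x-\pi(z_0,\dots,z_k)|<\frac2{\Omega(a,x)}\le\frac12.$$
As $2<x_0<4$, this forces $z_0=1$. The mean value theorem then gives
$$\pi^e|p(a,z_1,\dots,z_k)|\le|h(a,x)|+1<2.$$
The integer $p(a,z_1,\dots,z_k)$ must therefore vanish. Also $|z_j|\le|x_j|+1$.

**Step 2. A dense curve.**

Put $x_j(t)=t\sin(t^{2j+1})$ for $t\ge0$ and $0\le j\le k$. We claim that this curve is dense in $\mathbb R^{k+1}$.

Fix a target $y$, take $R>1+|y|_\infty$, and put $t_{-1}=R$. Suppose that $t_{j-1}\ge R$ has been chosen. On $[t_{j-1},\,t_{j-1}+2\pi R^{-2j}]$, the quantity $t^{2j+1}$ increases by at least $2\pi$. So $x_j$ takes a value at least $R$ and a value at most $-R$ there. Choose $t_j$ in this interval with $x_j(t_j)=y_j$.

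As $R\to\infty$, we have $t_k-t_j=O(R^{-2j-2})$, while $|dx_j/dt|=O(R^{2j+1})$ on $[R,t_k]$. Hence $x(t_k)=y+O(R^{-1})$, which proves the claim.

**Step 3. Passage to a torus.**

Let $\mathbf y(t)\in\mathbb R^d$ be the vector with components
$$E(a,x(t)),\quad a,\quad t,\quad\sin t^{2j+1},\quad\cos t^{2j+1},\quad\sin x_j(t),\quad\cos x_j(t)\qquad(0\le j\le k),$$
the first being $E(a,x(t))$. By the chain rule, $d\mathbf y/dt=\mathcal F(\mathbf y)$ for a polynomial vector field $\mathcal F$ with integer coefficients independent of $a$. The entries of $\mathbf y(0)$ are integer polynomials in $a$.

Substitute $\mathbf y_j=\tan(\theta_j/2)=\sin\theta_j/(1+\cos\theta_j)$, and let $\theta^a$ correspond to $\mathbf y(0)$. The half-angle formulas give the required dependence on $a$. Let $\nu\ge1$ be an integer bounding the degree of $\mathcal F$, and put
$$\omega(\theta)=\prod_{j=1}^d\Big(\frac{1+\cos\theta_j}2\Big)^\nu,\qquad f_j(\theta)=\omega(\theta)(1+\cos\theta_j)\mathcal F_j(\mathbf y).$$
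All denominators cancel, so $f$ is a rational trigonometric polynomial vector field.

The curve $\mathbf y(t)$ is finite for every $t\ge0$, so $0<\omega\le1$ along it. Therefore $s(t)=\int_0^t\omega^{-1}dt'$ is an increasing bijection of $[0,\infty)$ with $s(t)\ge t$. In the time $s$, the curve is the trajectory $\vartheta$ of $f$, and
$$\cos\vartheta_1(s(t))=\frac{1-E(a,x(t))^2}{1+E(a,x(t))^2}.$$

If $a\in\mathcal E$, then (5.13) and Step 2 give a time with $E<\frac14$. At that time $\cos\vartheta_1>\frac{15}{17}>\frac78$, which proves (a). If $\cos\vartheta_1(s(t))>0$, then $E<1$. Since $|x_j(t)|\le t\le s(t)$, Step 1 proves (b). ∎

*Proof of Theorem 4.1.* **Step 1. The game.**

Take $f$ from Lemma 5.1 and apply Proposition 5.1. Since $\mu$ does not depend on $\eta$, we can choose $\eta\in(0,\eta_0]$ with $\sqrt\eta$ rational and

$$32\pi\eta\,\|f_1\|_\infty\le\sqrt\mu. \tag{5.14}$$

Let $A,B_1,C,Q_i,\Pi_i,c$ be the resulting data. Add three scalar states $x,z_1,z_2$, one scalar control $u_0$ for the leader, and three scalar controls $v_0,v_1,v_2$ for the follower. The enlarged system is

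$$\begin{aligned}
dX&=(AX+B_1u+v)\,ds+(CX+cx)\,dW,\\
dx&=(-x+u_0+v_0)\,ds,\\
dz_1&=v_1\,ds+\varepsilon u_0\,dW,\\
dz_2&=v_2\,ds+\varepsilon v_0\,dW.
\end{aligned}\tag{5.15}$$

We mark its matrices with hats. Take identity control weights and
$$\begin{aligned}
\widehat Q_1&=\operatorname{diag}\big(Q_1,\ 2-|c|^2-\tfrac\mu2,\ 16\varepsilon^{-4},\ 16\varepsilon^{-4}\big),\\
\widehat Q_2&=\operatorname{diag}\big(Q_2,\ 2-|c|^2,\ 64\varepsilon^{-4},\ \varepsilon^{-4}\big).
\end{aligned}$$

Put $\theta(\tau)=\vartheta(\eta\tau)$. We look for a solution of the ERE of the form

$$\begin{aligned}
\widehat P_1&=\operatorname{diag}\big(\Pi_1(\theta),\ 2k_1,\ \varepsilon^{-2},\ 8\varepsilon^{-2}\big),\\
\widehat P_2&=\operatorname{diag}\big(\Pi_2(\theta),\ 2k_2,\ 8\varepsilon^{-2},\ \varepsilon^{-2}\big),
\end{aligned}\tag{5.16}$$

with scalar functions $k_1,k_2$. Define $\widehat G_i(a)$ by (5.16) with $\theta=\theta^a$ and $k_1=k_2=1$. These games belong to $\mathcal G_{n+3}$, where $n$ is the dimension in Proposition 5.1, and they satisfy (i).

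**Step 2. Reduction to two scalar equations.**

The ranges of $\widehat C$, $\widehat D_1$ and $\widehat D_2$ lie in the coordinates $X$, $z_1$ and $z_2$, respectively. They are mutually orthogonal for both forms (5.16). Hence $\mathbf B=\widehat B_1$ and $\mathbf D=\widehat D_1$, and (2.2) reduces to
$$\Theta_i=-\big(I+\widehat D_i^\top\widehat P_i\widehat D_i\big)^{-1}\widehat B_i^\top\widehat P_i.$$
The inverted matrix is diagonal, with entry $2$ at $u_0$ or $v_0$ and entries $1$ elsewhere. The feedbacks are therefore
$$\begin{gathered}
u=-B_1^\top\Pi_1X,\qquad u_0=-k_1x,\\
v=-\Pi_2X,\qquad v_0=-k_2x,\qquad v_1=-8\varepsilon^{-2}z_1,\qquad v_2=-\varepsilon^{-2}z_2.
\end{gathered}$$

The closed-loop drift is block diagonal. The closed-loop diffusion is $(CX+cx,\ 0,\ -\varepsilon k_1x,\ -\varepsilon k_2x)$. Since $c^\top\Pi_iC=0$, the right-hand sides of (2.1) are block diagonal as well.

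The $X$ blocks of (2.1) hold by Proposition 5.1(a). After multiplication by $\varepsilon^4$, the right-hand sides in the $z_1$ and $z_2$ blocks are both $-16+16=0$ for the leader. For the follower they are $-128+64+64=0$ and $-2+1+1=0$.

By Proposition 5.1(c), the $x$ blocks, divided by $2$, are
$$\begin{aligned}
k_1'&=-2(1+k_1+k_2)k_1+k_1^2+4k_2^2+1+g,\\
k_2'&=-2(1+k_1+k_2)k_2+k_2^2+4k_1^2+1,
\end{aligned}
\qquad g(\tau)=\frac\mu2\Big(\cos\theta_1(\tau)-\frac12\Big).$$
By uniqueness, (5.16) is the solution of the ERE, and $T^*(a)$ is the lifespan of $(k_1,k_2)$. In particular, $k_1,k_2\ge0$ on $[0,T^*(a))$.

Put $y=k_1+k_2-2$ and $w=k_1-k_2$. Then $y(0)=w(0)=0$ and

$$y'=\tfrac12y^2+\tfrac52w^2+g,\qquad w'=-\big(2+5(k_1+k_2)\big)w+g. \tag{5.17}$$

We have $|g|\le\frac34\mu$, and the damping rate in the second equation is at least $2$. It follows that $|w|\le\frac38\mu$. Since $\mu\le\frac14$,

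$$\tfrac52w^2\le\tfrac{45}{128}\mu^2<\tfrac14\mu. \tag{5.18}$$

**Step 3. There is no blow-up unless a zero is found.**

Suppose that $\cos\theta_1\le0$ throughout $[0,T^*(a))$. Then $g\le-\frac14\mu$, and (5.17) and (5.18) give $y'\le\frac12y^2$. By comparison, $y\le0$. Thus $0\le k_1,k_2\le2$, and so $T^*(a)=\infty$.

By Lemma 5.1(b), this applies whenever $a\notin\mathcal E$. The matrices $\Pi_i$ are bounded on $\mathbb T^d$, so (ii) follows. Since $\eta\le1$, the same argument and Lemma 5.1(b) also show that

$$T^*(a)<\infty\quad\Longrightarrow\quad p(a,z)=0\ \text{ for some }z\in\mathbb Z^k\text{ with }|z|_\infty\le T^*(a)+1. \tag{5.19}$$

**Step 4. Finding a zero forces blow-up.**

Let $a\in\mathcal E$. By Lemma 5.1(a), $\cos\theta_1(\tau_0)>\frac78$ for some $\tau_0\ge0$. Put $\tau_1=\tau_0+4\pi/\sqrt\mu$. By (5.14), $\theta_1$ moves by at most $\frac18$ on $[\tau_0,\tau_1]$. On that interval we therefore have $\cos\theta_1\ge\frac34$ and $g\ge\frac18\mu$.

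Suppose that $T^*(a)>\tau_1$. Then (5.17) gives $y'\ge\frac12\big(y^2+\frac14\mu\big)$ on $[\tau_0,\tau_1]$, and hence
$$\frac d{d\tau}\arctan\frac{2y}{\sqrt\mu}\ge\frac{\sqrt\mu}4.$$
The arctangent would increase by at least $\pi$, which is impossible. Thus $T^*(a)\le\tau_1$, and Proposition 2.1 gives (iii). ∎

### 5.3 Proof of Corollary 4.1

Choose a recursively enumerable $\mathcal E$ whose complement is not recursively enumerable, and take the family given by Theorem 4.1. This family is described by finitely many rational numbers, so the game with index $a$ can be computed from $a$.

(i) An enumeration of the globally solvable games in $\mathcal G_n$ would give an enumeration of $\mathbb N\setminus\mathcal E$. No such enumeration exists.

(ii) Suppose that a computable bound exists, and let $\beta(a)$ be its value on the game with index $a$. By Theorem 4.1(iii) and (5.19), $a\in\mathcal E$ if and only if $p(a,\cdot)$ has an integer zero with $|z|_\infty\le\beta(a)+1$. A finite search would then decide membership in $\mathcal E$, a contradiction.

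(iii) Suppose that the set of terminal weights in question is semialgebraic. Its preimage under the rational map $a\mapsto(G_1(a),G_2(a))$ is then a finite union of points and intervals of $\mathbb R$. The intersection of this preimage with $\mathbb N$ is finite or cofinite. But this intersection is $\mathbb N\setminus\mathcal E$, which is neither. ∎
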